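\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}

\allowdisplaybreaks

\title{Optimal Oblivious and Local Greedy Online\\ Contention Resolution Schemes for Matroids of Given Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
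\maketitle

\begin{abstract}
An online contention resolution scheme (OCRS) rounds a fractional point $x$ while the elements are revealed one at a time. \emph{Greedy} OCRSs keep their guarantee against an \emph{almighty} adversary, who sees the active elements and the coins of the scheme. For a single item, Livanos gave an optimal $1/e$-selectable greedy OCRS. His scheme is \emph{local}: it needs $x_i$ only when element $i$ arrives. Fu et al.\ reached the same constant, against a weaker adversary, with a non-greedy scheme that is \emph{oblivious}: it never reads $x$. Livanos asked what greedy and oblivious schemes can achieve in more general settings.

We determine exactly, for every $r$, the best selectability that local and oblivious schemes can guarantee on all matroids of rank $r$ against an almighty adversary. For local schemes it is
\[
\frac{1}{\sqrt r}\Bigl(1+\frac{1}{\sqrt r}\Bigr)^{r-1}e^{-\sqrt r},
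\]
which equals $1/e$ at $r=1$. For oblivious schemes it is $\max_{q\in[0,1]} q(1-q)\bigl((1+q)e^{-q}\bigr)^{r-1}$. Both values are asymptotic to $1/\sqrt{er}$. Both are attained by discarding elements independently and running the greedy algorithm, and no online scheme with the same information does better, greedy or not. For graphic matroids the worst-case answer is $\Theta(r^{-1/3})$. In contrast, against an adversary who sees the active elements but neither the coins nor the decisions of the scheme, every matroid has an oblivious OCRS that selects each active element with probability $\Omega(1/\log^2 r)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Online allocation problems with stochastic inputs, such as ad allocation, posted pricing and stochastic probing, are often solved in two steps. One first computes a fractional solution $x$ that is feasible in expectation. One then rounds $x$ online. Each element $i$ is \emph{active} independently with probability $x_i$, and an active element must be accepted or rejected when it arrives. The accepted set has to be feasible, and every active element should be accepted with probability at least some number $c$, called the \emph{selectability}.

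Two kinds of robustness are desirable in the second step. The guarantee should not depend on the arrival order, which may be chosen by a well-informed party. It should also depend as little as possible on prior knowledge, since the whole vector $x$ may not be available when the first decision is due. For matroid constraints, each requirement has been studied on its own. In this paper we compute the worst-case cost of imposing both.

\subsection{Greedy, oblivious and local schemes}

Rounding procedures of this kind are the \emph{online contention resolution schemes} (OCRSs) of Feldman, Svensson and Zenklusen~\cite{fsz}, the online counterpart of the schemes of Chekuri, Vondr\'ak and Zenklusen~\cite{cvz}. A \emph{greedy} OCRS commits to a down-closed family of feasible sets and accepts whatever fits in that family. Its guarantee holds against an \emph{almighty} adversary, who orders the elements after seeing every random outcome. Every matroid has a $1/4$-selectable greedy OCRS~\cite{fsz}. That scheme starts by computing a chain of subsets from the entire vector $x$.

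For a single item, Livanos~\cite{livanos} showed that the optimal greedy selectability is $1/e$. His scheme needs no global computation. It keeps element $i$ with probability $1-x_i/2$ and accepts the first kept active element. We call a scheme \emph{local} if, like this one, it learns $x_i$ only when $i$ arrives. Fu et al.~\cite{fu} independently showed that $1/e$ is also optimal, under a fixed arrival order, for \emph{oblivious} single-item schemes, which never read $x$. Livanos observed that their scheme is not greedy and that his is not oblivious. He asked whether greedy and oblivious schemes give similar guarantees in more general settings.

Little was known quantitatively about schemes that have both kinds of robustness. A construction in~\cite{fu} limits oblivious schemes on matroids of rank $r$ to $O(\log\log r/\log r)$, even offline. That argument hides the values $x_i$ of the active elements, so it does not apply to local schemes. We are not aware of an earlier result that rules out a constant-selectable local greedy OCRS for all matroids.

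\subsection{Our contributions}

Write $\phi(q)=(1+q)e^{-q}$ and, for an integer $r\ge1$, define
\[
\lambda_r=\max_{q\in[0,1]} q\,e^{-q}\,\phi(q)^{r-1}=\frac{1}{\sqrt r}\Bigl(1+\frac{1}{\sqrt r}\Bigr)^{r-1}e^{-\sqrt r},
\qquad
\omega_r=\max_{q\in[0,1]} q\,(1-q)\,\phi(q)^{r-1}.
\]
Thus $\lambda_1=1/e$ and $\omega_1=1/4$, and both sequences are $(1+o(1))/\sqrt{er}$. Our results are the following.
\begin{itemize}
\item Every matroid of rank $r$ has a $\lambda_r$-selectable local greedy OCRS and an $\omega_r$-selectable oblivious greedy OCRS (Theorem~\ref{thm:schemes}).
\item For every $r$, both numbers are optimal in the worst case over matroids of rank $r$. This holds among all local, respectively oblivious, schemes facing an almighty adversary (Theorem~\ref{thm:tight}).
\item For graphic matroids the worst-case answer is $\Theta(r^{-1/3})$, and for transversal matroids it is also polynomially small (Theorem~\ref{thm:graphic}). This yields a dichotomy for minor-closed classes that omit some uniform matroid of rank two (Corollary~\ref{cor:minor}).
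\item The loss drops from polynomial to polylogarithmic if the adversary sees the active set but not the coins or the decisions of the scheme (Theorem~\ref{thm:hidden}).
\end{itemize}

All matroids in this paper are loopless, since a loop is never active. The first theorem is proved in Section~\ref{sec:schemes}.

\begin{theorem}\label{thm:schemes}
Let $\cM$ be a matroid of rank $r\ge1$. Consider the greedy OCRS that keeps each element $i$ independently with probability $q_i$, and accepts a kept active element whenever independence allows.
\begin{enumerate}
\item[(a)] With $q_i=(1-e^{-x_i/\sqrt r})/x_i$, read as $1/\sqrt r$ when $x_i=0$, the scheme is local and $\lambda_r$-selectable.
\item[(b)] With every $q_i$ equal to the maximizer in the definition of $\omega_r$, the scheme is oblivious and $\omega_r$-selectable.
\end{enumerate}
\end{theorem}

One might expect to do much better. A scheme may study the matroid in advance, correlate its coins, forbid sets of any size, or adapt to the elements it has rejected. Our main result, proved in Section~\ref{sec:tight}, is that none of this improves the worst case at all.

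\begin{theorem}\label{thm:tight}
For every $r\ge1$ and $\varepsilon>0$ there is a matroid of rank $r$, representable over $\mathbb{Q}$, on which no local OCRS is $(\lambda_r+\varepsilon)$-selectable and no oblivious OCRS is $(\omega_r+\varepsilon)$-selectable against an almighty adversary. The schemes are not assumed to be greedy or efficient.
\end{theorem}

So the global preprocessing of~\cite{fsz} cannot be replaced by a local rule without losing a factor of order $\sqrt r$. The matroids in Theorem~\ref{thm:tight} have at least exponentially many elements in terms of $r$. The next theorem, proved in Section~\ref{sec:graphic}, shows a polynomial loss on familiar matroids of quadratic size.

\begin{theorem}\label{thm:graphic}
\leavevmode
\begin{enumerate}
\item[(a)] Every graphic matroid of rank $r\ge1$ has a $\frac1{17}r^{-1/3}$-selectable oblivious greedy OCRS.
\item[(b)] Against an almighty adversary, every local OCRS has selectability $O(n^{-1/3})$ on the graphic matroid of $K_{n,n}$. It has selectability $O(n^{-1/5})$ on the transversal matroid in which each edge of $K_{n,n}$ may be matched to either of its endpoints.
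\end{enumerate}
\end{theorem}

The hypothesis of the following corollary holds, for example, for every minor-closed class of matroids representable over a fixed finite field.

\begin{corollary}\label{cor:minor}
Let $\cC$ be a minor-closed class of matroids that omits some uniform matroid of rank two. If $\cC$ omits some graphic matroid, then its members have oblivious greedy OCRSs whose selectability is a positive constant depending only on $\cC$. Otherwise, local OCRSs can guarantee only $O(r^{-1/3})$ against an almighty adversary on the members of rank at most $r$.
\end{corollary}

Finally, in Section~\ref{sec:hidden} we show that the polynomial loss depends on what the adversary knows about the scheme. Knowledge of the active set alone does not cause it.

\begin{theorem}\label{thm:hidden}
Every matroid of rank $r\ge2$ has an oblivious OCRS that selects each element with probability $\Omega(1/\log^2 r)$, given that it is active, whenever the arrival order is a function of $x$ and of the active set only.
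\end{theorem}

Our results concern schemes that do not know $x$ in advance. They do not settle whether every matroid has a $1/e$-selectable greedy OCRS when all of $x$ is known. We also do not determine the exact exponent for transversal matroids.

\subsection{Related work}

The closest works are those of Livanos~\cite{livanos} and Fu et al.~\cite{fu} discussed above. At $r=1$, the scheme in Theorem~\ref{thm:schemes}(a) is the variant due to Vondr\'ak that appears in the appendix of~\cite{livanos}, and the scheme in Theorem~\ref{thm:schemes}(b) is the single-item scheme of~\cite{fsz}. Our impossibility proofs begin as the one in~\cite{livanos} does, by fixing the coins and averaging over the elements. Theorem~\ref{thm:graphic}(b) conflicts with the analysis of the transversal matroid scheme in~\cite{livanos}, and Remark~\ref{rmk:transversal} explains why.

When $x$ and the arrival order are both known, every matroid has a $1/2$-selectable OCRS~\cite{ls}. Dinev and Weinberg~\cite{dw} prove limits for arbitrary schemes against an almighty adversary on uniform matroids. For the weighted objective with known distributions, Abdi et al.~\cite{abdi} obtain the optimal ratio $1/2$ against an almighty adversary on every matroid.

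Another line of work replaces knowledge of $x$ by samples. Polylogarithmically many samples give selectability $1/4-\varepsilon$ on every matroid~\cite{fusample,fszsample}. Dughmi, Livanos and Nuti~\cite{dln} study the exact number of samples needed on uniform matroids. For graphic matroids in random order, almost no prior information is needed for a constant guarantee~\cite{ssz}.

We borrow three further ideas. Around any one element, our hard instances resemble the hat graph that defeats greedy algorithms for the matroid secretary problem~\cite{bik}. Here every element is the center of such a configuration, so the scheme cannot tell which one to protect. The use of Jensen's inequality with a log-concave generating polynomial follows Anari, Oveis Gharan and Vinzant~\cite{aov}. Restricting to one random independent set in a matroid of low density, as we do for Corollary~\ref{cor:minor}, is an idea used by Soto~\cite{soto}.

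\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:schemes} analyzes the two schemes, and Section~\ref{sec:tight} proves that they are optimal. Section~\ref{sec:graphic} treats graphic matroids, transversal matroids and minor-closed classes. Section~\ref{sec:hidden} treats the weaker adversary. Two calculus lemmas are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $\cM=(\cN,\cI)$ be a matroid of rank $r$. Its polytope $\cP$ is the convex hull of the vectors $\one_I$ with $I\in\cI$. Every $x\in\cP$ satisfies $x(S)\le\rk(S)$ for all $S\subseteq\cN$, where $x(S)=\sum_{i\in S}x_i$. For $y\in[0,1]^\cN$, the random set $R(y)$ contains each $i$ independently with probability $y_i$. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

\begin{definition}[OCRS]
Let $x\in\cP$, and call the elements of $R(x)$ \emph{active}. The elements of $\cN$ arrive in an order that is not announced, and each reveals on arrival whether it is active. An \emph{OCRS} decides immediately and irrevocably whether to accept each active element, and keeps the accepted set independent.
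\end{definition}

A scheme always knows $\cM$. We regard it as a deterministic algorithm that reads a random \emph{seed}, whose distribution does not depend on $x$.

\begin{definition}[Local and oblivious schemes]
An OCRS is \emph{local} if its only access to $x$ is that it is told $x_i$ when $i$ arrives. It is \emph{oblivious} if it has no access to $x$.
\end{definition}

Every oblivious scheme is local, so limits on local schemes apply to oblivious ones.

\begin{definition}[Almighty adversary]
An \emph{almighty adversary} chooses the arrival order as a function of $x$, $R(x)$ and the seed. An OCRS is \emph{$c$-selectable against an almighty adversary} if, for every $x\in\cP$ and every such adversary, each element $i$ with $x_i>0$ is accepted with probability at least $c$, given that it is active.
\end{definition}

\begin{definition}[Greedy OCRS~\cite{fsz}]
An OCRS is \emph{greedy} if $x$ and the seed determine a down-closed family $\cF\subseteq\cI$, and an active element is accepted exactly when the accepted set stays in $\cF$. An element $i$ is \emph{selectable} if $I+i\in\cF$ for every $I\in\cF$ with $I\subseteq R(x)$. The scheme is \emph{$c$-selectable} if, for every $x\in\cP$, every element is selectable with probability at least $c$.
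\end{definition}

Whether $i$ is selectable does not depend on whether $i$ is active, and an active selectable element is accepted in every order. Hence a $c$-selectable greedy OCRS is $c$-selectable against an almighty adversary.

We use one deep result about matroids. It follows by setting the homogenizing variable to $1$ in the theorem that $\sum_{I\in\cI}z_0^{|\cN|-|I|}\prod_{i\in I}z_i$ is completely log-concave.

\begin{fact}[Anari, Liu, Oveis Gharan and Vinzant~\cite{alov}; Br\"and\'en and Huh~\cite{bh}]\label{fact:lc}
For every matroid $(\cN,\cI)$, with or without loops, the function $z\mapsto\ln\sum_{I\in\cI}\prod_{i\in I}z_i$ is concave on $\mathbb{R}_{\ge0}^\cN$.
\end{fact}

Finally, we record the first-order conditions for our two constants. Since $\phi'(q)/\phi(q)=-q/(1+q)$, the maximizers in the definitions of $\lambda_r$ and $\omega_r$ are the unique solutions of
\begin{equation}\label{eq:foc}
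q+(r-1)\frac{q^2}{1+q}=1
\qquad\text{and}\qquad
\frac{q}{1-q}+(r-1)\frac{q^2}{1+q}=1,
\end{equation}
respectively. The first solution is $q=r^{-1/2}$, and the second is at most $1/2$. Expanding the logarithm gives $\lambda_r\sqrt r\to e^{-1/2}$. The same limit holds for $\omega_r$, because $(1-r^{-1/2})\lambda_r\le\omega_r\le\lambda_r$.

\section{A local and an oblivious greedy OCRS for every matroid}\label{sec:schemes}

In this section we prove Theorem~\ref{thm:schemes}. Both schemes draw a set $K$ of \emph{kept} elements, which contains each $i$ independently with probability $q_i$. They use the down-closed family
\[
\cF=\{I\in\cI : I\subseteq K\}.
\]
The coin of $i$ is needed only when $i$ arrives. So the scheme is local if $q_i$ depends on $x$ only through $x_i$, and it is oblivious if $q_i$ is constant.

Set $y_i=q_ix_i$, which is less than $1$ in both schemes, and set $w_i=q_i/(1-y_i)$. The following lemma reduces the analysis to inequalities about a single coordinate.

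\begin{lemma}\label{lem:span}
Let $x\in\cP$ and $A,B\in(0,1]$. Suppose that every $j$ with $x_j>0$ satisfies
\[
(1-y_j)^{1/x_j}\ge B
\qquad\text{and}\qquad
(1-y_j)^{1/x_j}(1+w_j)\ge A.
\]
Then every element $i$ is selectable with probability at least $w_i\,B\,A^{r-1}$.
\end{lemma}

\begin{proof}
Let $\cI'=\{I\subseteq\cN-i : I+i\in\cI\}$ be the family of independent sets of the contraction $\cM/i$, and let $Z(z)=\sum_{I\in\cI'}\prod_{j\in I}z_j$. The set of kept active elements is distributed as $R(y)$. The element $i$ is selectable if it is kept and the other kept active elements form a set in $\cI'$. This event has probability
\begin{equation}\label{eq:sel}
q_i\Pr[R(y)-i\in\cI']=w_i\Pr[R(y)\in\cI']=w_i\,Z\bigl((w_jx_j)_j\bigr)\prod_{j\in\cN}(1-y_j),
\end{equation}
where we used $w_jx_j=y_j/(1-y_j)$.

Write $x=\E[\one_J]$ for a random $J\in\cI$. Deleting at most one element from $J$ gives a set $J'\in\cI'$. Indeed, we delete $i$ if $i\in J$, and if $J+i$ is dependent we delete an element other than $i$ from its unique circuit. Let $x'=\E[\one_{J'}]$ and $x''=x-x'$. Then $x''\ge0$, $x''(\cN)\le1$ and $x'(\cN)\le r-1$.

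The polynomial $Z$ is nondecreasing, and every subset of $J'$ lies in $\cI'$. By Fact~\ref{fact:lc} and Jensen's inequality,
\[
\ln Z\bigl((w_jx_j)_j\bigr)\ge\ln Z\bigl((w_jx'_j)_j\bigr)\ge\E\Bigl[\ln\prod_{j\in J'}(1+w_j)\Bigr]=\sum_jx'_j\ln(1+w_j).
\]
Therefore \eqref{eq:sel} is at least
\[
w_i\prod_{j:\,x_j>0}\Bigl((1-y_j)^{1/x_j}\Bigr)^{x''_j}\Bigl((1-y_j)^{1/x_j}(1+w_j)\Bigr)^{x'_j}
\ge w_i\,B^{x''(\cN)}A^{x'(\cN)}\ge w_i\,B\,A^{r-1}.\qedhere
\]
\end{proof}

The oblivious scheme needs one estimate, which is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:bernoulli}
If $0<q\le1/2$ and $0<t\le1$, then $(1-qt)^{1/t}\bigl(1+\frac{q}{1-qt}\bigr)\ge\phi(q)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:schemes}]
For (a), let $q=r^{-1/2}$. If $x_j>0$, then $1-y_j=e^{-qx_j}$ and $w_j=(e^{qx_j}-1)/x_j\ge q$. If $x_j=0$, then $w_j=q$. Lemma~\ref{lem:span} applies with $B=e^{-q}$ and $A=\phi(q)$, and gives selectability $qe^{-q}\phi(q)^{r-1}=\lambda_r$.

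For (b), let $q\le1/2$ be the maximizer for $\omega_r$. Then $w_j=q/(1-qx_j)\ge q$. Bernoulli's inequality allows $B=1-q$, and Lemma~\ref{lem:bernoulli} allows $A=\phi(q)$. The selectability is at least $q(1-q)\phi(q)^{r-1}=\omega_r$.
\end{proof}

\section{$\lambda_r$ and $\omega_r$ are tight}\label{sec:tight}

We now prove Theorem~\ref{thm:tight}. The matroid is an $r$-dimensional grid. The adversary picks a random target and places the mass of $x$ on the $r$ axis-parallel lines through it. The target must survive on each line separately. We bound a suitable moment of the survival probability along each line, and combine the $r$ directions with H\"older's inequality.

\subsection{Safe elements}

Fix a local or oblivious OCRS $\pi$, a seed, and a number $\xi\in(0,1)$. To \emph{run $\pi$ on a sequence} of distinct elements means to present them as the first arrivals, all active. If $\pi$ is told coordinates of $x$, each of them is reported as $\xi$. Every sequence that we use is the beginning of a legal input.

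For $v\notin T$, we say that $v$ is \emph{safe for $T$} if $\pi$ accepts $v$ on every sequence that consists of zero or more distinct elements of $T$ followed by $v$. If $v$ is safe for $T$, then it is safe for every subset of $T$.

\begin{lemma}\label{lem:avg}
Let $(x,v)$ be a random pair with finitely many possible values, such that $x\in\cP$ and $x_v>0$. Suppose that $\pi$ is oblivious, or that $\pi$ is local and all nonzero coordinates of $x$ equal $\xi$. If $\pi$ is $c$-selectable against an almighty adversary, then for some seed
\[
\Pr[v\text{ is safe for }R(x)-v]\ge c .
\]
\end{lemma}

\begin{proof}
Fix $(x,v)$. Whenever $v$ is active and not safe for $R(x)-v$, the adversary opens with a sequence that witnesses this, and $v$ is rejected. The set $R(x)-v$ and the seed are independent of whether $v$ is active. So $v$ is safe for $R(x)-v$ with probability at least $c$. Now average over $(x,v)$ and take a seed that does at least as well as the average.
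\end{proof}

\subsection{An inequality for one line}

The behavior of $\pi$ on a line will be summarized by a graph, whose edges are the pairs that $\pi$ is willing to accept together. Lemma~\ref{lem:line} below shows that, for the moment that we need, no graph does better than a large clique of the right density. Its proof uses the following inequality, which is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:calc}
Let $0<q\le1/\sqrt2$ and $\alpha=(1+q)/q^2$. Let $m,u\ge0$ and $h=\int_0^1e^{-su}\,ds$. Then
\[
e^{-\alpha m}\Bigl(ue^{-\alpha u}+m(1+mh)^\alpha\Bigr)\le q\,\phi(q)^\alpha .
\]
\end{lemma}

A set of vertices of a graph is \emph{stable} if it contains no edge. The empty set is stable.

\begin{lemma}\label{lem:line}
Let $0<q\le1/\sqrt2$, $\alpha=(1+q)/q^2$ and $L>0$. Let $G$ be a simple graph with $\rho L$ vertices. For each vertex $v$, let $z_v$ be the sum of $L^{-|I|}$ over all stable subsets $I$ of the neighborhood of $v$. Then
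\[
\frac1L\sum_v\bigl(e^{-\rho}z_v\bigr)^\alpha\le q\,\phi(q)^\alpha .
\]
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Throughout the proof, $I$ ranges over the stable sets of $G$. Let $Z=\sum_IL^{-|I|}$, so that $1\le z_v\le Z$. Define the increasing function
\[
g(u)=\frac{e^u-1}{u}=\int_0^1e^{su}\,ds=\sum_{j\ge0}\frac{u^j}{(j+1)!}.
\]
For each vertex $w$, set
\[
d_w=\rho-\frac{\deg(w)}{L}
\qquad\text{and}\qquad
\zeta_w=\sum_{I\ni w}\frac{L^{1-|I|}}{|I|}.
\]
At most $(Ld_w)^j/j!$ stable sets of size $j+1$ contain $w$. Hence $1\le\zeta_w\le g(d_w)\le g(\rho)$. We also have $\frac1L\sum_w\zeta_w=Z-1$. So the average of the numbers $\zeta_w$ is $(Z-1)/\rho$, and it equals $g(u)$ for some $u\in[0,\rho]$. Put $m=\rho-u$.

Define $\Theta$ on $[1,\infty)$ by $\Theta(g(t))=t\,g(t)=e^t-1$. Its slope at $g(t)$ is
\[
\frac{e^t}{g'(t)}=\Bigl(\int_0^1s\,e^{-(1-s)t}\,ds\Bigr)^{-1},
\]
which increases with $t$. Thus $\Theta$ is convex. From $\zeta_w\le g(d_w)$ we get $\zeta_wd_w\ge\Theta(\zeta_w)$, and Jensen's inequality gives
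\begin{equation}\label{eq:jensen}
\frac1L\sum_w\zeta_wd_w\ge\rho\,\Theta(g(u))=u(Z-1).
\end{equation}

Next we count the pairs $(v,I)$ in which $I$ is nonempty and lies in the neighborhood of $v$. The number of common neighbors of $I$ is at most the average degree of its members. Together with \eqref{eq:jensen}, this gives
\[
\frac1L\sum_v(z_v-1)\le\sum_{I\ne\emptyset}\frac{L^{-|I|}}{|I|}\sum_{w\in I}(\rho-d_w)=\frac1L\sum_w\zeta_w(\rho-d_w)\le m(Z-1).
\]
By convexity of $t\mapsto t^\alpha$ on $[1,Z]$, we have $z_v^\alpha\le1+(z_v-1)\frac{Z^\alpha-1}{Z-1}$. Therefore
\[
\frac1L\sum_vz_v^\alpha\le\rho+m(Z^\alpha-1)=u+mZ^\alpha .
\]
Finally, $Z=1+(u+m)g(u)=e^u(1+mh)$, where $h=e^{-u}g(u)=\int_0^1e^{-su}\,ds$. Multiplying the last display by $e^{-\alpha\rho}=e^{-\alpha m}e^{-\alpha u}$ turns its right-hand side into the left-hand side of Lemma~\ref{lem:calc}.
\end{proof}

\subsection{The hard instance}

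\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $L\ge2$ be an integer and $\cN=\{1,\dots,L\}^r$. Represent $v\in\cN$ by the vector $(1,v_1,\dots,v_{r-1})\in\mathbb{Q}^r$. This defines a matroid of rank $r$. Let $\ell_k(v)$ be the \emph{line} through $v$ in direction $k$, that is, the set of $L$ elements that agree with $v$ outside coordinate $k$. Lines in directions $k<r$ have rank two. Lines in direction $r$ have rank one.

\medskip\noindent\emph{The inputs.}
Let $\xi=1/(L+1)$ and choose a target $v\in\cN$ uniformly at random. The vector $x$ equals $\xi$ at $v$ and on $\ell_k(v)-v$ for every $k<r$. In direction $r$ there are two cases.
\begin{itemize}
\item Against a local scheme, $x$ equals $\xi$ on $\ell_r(v)-v$.
\item Against an oblivious scheme, we choose $v'\in\ell_r(v)-v$ uniformly at random and set $x_{v'}=1-\xi$.
\end{itemize}
All other coordinates are zero. One element of $\ell_r(v)$, together with one element of $\ell_k(v)-v$ for each $k<r$, always forms a basis. These $r$ sets are disjoint and each has mass at most $1$. Hence $x\in\cP$.

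Fix any seed. Let $p_k(v)$ be the probability that $v$ is safe for $(R(x)-v)\cap\ell_k(v)$, given that $v$ is the target. Given the target, these $r$ random sets are independent. So
\begin{equation}\label{eq:product}
\Pr[v\text{ is safe for }R(x)-v]\le\E_v\Bigl[\prod_{k=1}^rp_k(v)\Bigr].
\end{equation}

\medskip\noindent\emph{The exponents.}
In the local case, let $q=r^{-1/2}$, $B=e^{-q}$ and $\beta=1/q$. In the oblivious case, let $q$ be the maximizer for $\omega_r$, $B=1-q$ and $\beta=(1-q)/q$. In both cases let $\alpha=(1+q)/q^2$. Then $\beta\ge1$, and $q\le1/\sqrt2$ when $r\ge2$. The conditions \eqref{eq:foc} say precisely that
\begin{equation}\label{eq:holder}
\frac1\beta+\frac{r-1}{\alpha}=1 .
\end{equation}

Let $K$ be the set of elements that $\pi$ accepts when they arrive first. If $v\notin K$, then $p_k(v)=0$ for every $k$. If a line contains $\rho L\ge1$ elements of $K$, then $\rho\le1$ and
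\begin{equation}\label{eq:empty}
(1-\xi)^{\rho L-1}\le\exp\Bigl(-\frac{\rho L-1}{L+1}\Bigr)\le e^{2/L}e^{-\rho}.
\end{equation}

\medskip\noindent\emph{Directions $k<r$.}
Let $\ell$ be a line in direction $k$, with $|K\cap\ell|=\rho L$. Form a graph on $K\cap\ell$ by joining $a$ and $b$ if $\pi$ accepts both of them on at least one of the sequences $(a,b)$ and $(b,a)$. This graph does not depend on the target.

Suppose that $v\in K\cap\ell$ is safe for a set $T\subseteq\ell-v$. Every $a\in T\cap K$ is a neighbor of $v$, because $\pi$ accepts both elements on the sequence $(a,v)$. No two elements of $T\cap K$ are adjacent, because $\pi$ would accept both in some order and would then have to reject $v$. So $T\cap K$ is a stable subset of the neighborhood of $v$.

Since $\xi/(1-\xi)=1/L$, this shows that $p_k(v)\le(1-\xi)^{\rho L-1}z_v$, with $z_v$ as in Lemma~\ref{lem:line}. We apply \eqref{eq:empty} and that lemma, and average over the lines in direction $k$, to obtain
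\begin{equation}\label{eq:linemoment}
\E_v\bigl[p_k(v)^\alpha\bigr]\le e^{2\alpha/L}\,q\,\phi(q)^\alpha .
\end{equation}

\medskip\noindent\emph{Direction $r$.}
Let $\ell$ be a line in direction $r$, with $|K\cap\ell|=\rho L$. Since $\ell$ has rank one, an element $v\in K\cap\ell$ can be safe for $T\subseteq\ell-v$ only if $T\cap K=\emptyset$.

In the local case, \eqref{eq:empty} gives $p_r(v)\le e^{2/L}e^{-\rho}$. The function $\rho e^{-\beta\rho}$ is largest at $\rho=1/\beta=q$, where it equals $qB^\beta$.

In the oblivious case,
\[
p_r(v)\le1-\frac{\rho L-1}{L-1}\cdot\frac{L}{L+1}\le1+\frac1L-\rho .
\]
On $[0,1+1/L]$, the function $\rho\,(1+1/L-\rho)^\beta$ is largest at $\rho=(1+1/L)q$. Its value there is $(1+1/L)^{\beta+1}qB^\beta$, and $(1+1/L)^{\beta+1}\le e^{2\beta/L}$.

In both cases, averaging over the lines in direction $r$ gives
\begin{equation}\label{eq:pointmoment}
\E_v\bigl[p_r(v)^\beta\bigr]\le e^{2\beta/L}\,q\,B^\beta .
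\end{equation}

\medskip\noindent\emph{Combining the directions.}
By \eqref{eq:holder}, H\"older's inequality applies to \eqref{eq:product}. With \eqref{eq:linemoment} and \eqref{eq:pointmoment}, it yields
\[
\E_v\Bigl[\prod_{k=1}^rp_k(v)\Bigr]
\le e^{2r/L}\bigl(qB^\beta\bigr)^{1/\beta}\bigl(q\,\phi(q)^\alpha\bigr)^{(r-1)/\alpha}
=e^{2r/L}\,q\,B\,\phi(q)^{r-1}.
\]
This equals $e^{2r/L}\lambda_r$ in the local case and $e^{2r/L}\omega_r$ in the oblivious case. The bound holds for every seed, so by Lemma~\ref{lem:avg} it also bounds the selectability. Taking $L$ large enough proves the theorem.
\end{proof}

\section{Graphic and Transversal Matroids}\label{sec:graphic}

The grid is hard because every element lies in many circuits of size three. In a graph, a random cut destroys all such circuits and keeps each edge with probability $1/2$. This is what changes the exponent from $1/2$ to $1/3$.

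\begin{proof}[Proof of Theorem~\ref{thm:graphic}(a)]
Split the vertices into two sides uniformly at random. Keep each edge of the cut independently with probability $q=\frac14r^{-1/3}$, and let $\cF$ consist of the forests of kept edges. This scheme is greedy and oblivious.

For the analysis, write $x$ as a convex combination of forests, and direct each tree of each forest towards a root. This splits every $x_f$ between the two orientations of $f$. The arcs leaving any one vertex receive total mass at most $1$, and all arcs together receive mass at most $r$. Orient each active edge independently, in proportion to this split.

Fix an edge $f=st$. It is kept with probability $q/2$. Condition on this event and on the cut. Call an arc \emph{present} if it is the orientation of a kept active edge other than $f$. An arc is present with probability at most $q$ times its mass, independently for distinct edges.

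If $f$ is not selectable, then the present arcs contain an undirected path from $s$ to $t$. This path has odd length, because $s$ and $t$ lie on opposite sides of the cut. With probability at least $1-2q$, no present arc leaves $s$ or $t$. In that case, the first arc of the path points backward and the last arc points forward. Since the length is odd, the directions cannot alternate throughout. So some three consecutive arcs read (backward, backward, forward) or (backward, forward, forward).

Either pattern consists of a present arc $a\to b$, another present arc leaving $a$, and a present arc leaving $b$, on three distinct edges. The expected number of such triples is at most $qr\cdot q\cdot q$. Hence $f$ is selectable with probability at least
\[
\frac q2\bigl(1-2q-q^3r\bigr)\ge\frac{r^{-1/3}}{8}\Bigl(1-\frac12-\frac1{64}\Bigr)\ge\frac{r^{-1/3}}{17}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphic}(b)]
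Let $t=2$ for the graphic matroid and $t=3$ for the transversal matroid, and let $n$ be large. A \emph{block} is a complete bipartite subgraph of $K_{n,n}$ with two left vertices and $t$ right vertices. Every block is dependent: it is a cycle when $t=2$, and it has six edges on five vertices when $t=3$. Forests are independent in both matroids.

Choose a target edge $f=ab$ uniformly at random, where $a$ is on the left. Choose uniformly at random a list of $\lfloor(n-1)/2\rfloor$ blocks that contain $f$ and pairwise share no vertex other than $a$ and $b$. Let $x$ equal $\xi=1/2$ on their union and zero elsewhere. In this union, the edges at $a$ form a star and the remaining edges form a tree. Hence $x\in\cP$.

Fix any seed. Say that a block $H$ \emph{spoils} an edge $f\in H$ if $f$ is not safe for $H-f$. Every block spoils at least one of its edges, since the scheme must reject some edge when it is run on the whole block. Let $\eta_f$ be the fraction of the blocks containing $f$ that spoil $f$. Let $p(f)$ be the probability that $f$ is safe for $R(x)-f$, given that $f$ is the target.

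We first show that, for an absolute constant $C\ge1$,
\begin{equation}\label{eq:second}
p(f)\,\eta_f\le C/n .
\end{equation}
Assume $\eta_f>0$. Let $X$ count the chosen blocks that spoil $f$ and whose other edges are all active. Then $p(f)\le\Pr[X=0]$, and $\mu=\E[X]=\lfloor(n-1)/2\rfloor\,2^{1-2t}\eta_f$. Any two of the chosen blocks are distributed as two independent uniform blocks containing $f$, conditioned on sharing no other vertex. That condition has probability $1-O(1/n)$. So $\operatorname{Var}(X)\le\mu+O(\mu^2/n)$, and Chebyshev's inequality gives $p(f)\le1/\mu+O(1/n)$. Since $\eta_f\le1$, this proves \eqref{eq:second}.

Next we show that few edges have small $\eta_f$. Let $\tau\ge1/n$, let $S=\{f:\eta_f\le\tau\}$, and let $\delta=|S|/n^2$. Pick left vertices $a_1,a_2$ and right vertices $b_1,\dots,b_t$ independently and uniformly. By two applications of Jensen's inequality, all $2t$ edges $a_ib_j$ lie in $S$ with probability at least $\delta^{2t}$. When that happens, one of the following events occurs.
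\begin{itemize}
\item The edge $a_1b_1$ lies in $S$ and two of the picked vertices coincide. This has probability at most $4\delta/n$.
\item The picked vertices form a block that spoils an edge of $S$. By a union bound over the $2t$ edges, this has probability at most $2t\,\delta\tau$.
\end{itemize}
Therefore $\delta^{2t}\le10\,\delta\tau$, and so $\delta\le(10\tau)^{1/(2t-1)}$.

By \eqref{eq:second}, an edge with $p(f)>y$ has $\eta_f\le C/(ny)$. It follows that
\[
\E_f[p(f)]=\int_0^1\Pr_f[p(f)>y]\,dy\le\int_0^1\Bigl(\frac{10C}{ny}\Bigr)^{1/(2t-1)}dy=O\bigl(n^{-1/(2t-1)}\bigr).
\]
This holds for every seed, and Lemma~\ref{lem:avg} completes the proof.
\end{proof}

\begin{remark}\label{rmk:transversal}
The scheme for transversal matroids in~\cite[Section~5]{livanos} filters an element $u$ using only $x_u$ and the degree of $u$, so it is local. By Theorem~\ref{thm:graphic}(b), it cannot be constant-selectable on the whole matroid polytope. Its analysis uses the inequality $\sum_{u\in N(v)}x_u\le1$ for every vertex $v$ on the other side of the bipartite graph. The matroid polytope does not imply this inequality, as the all-ones vector for the graph $K_{2,2}$ shows.

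A $1/e$-selectable greedy OCRS for transversal matroids does exist. Write $x_u=\sum_vz_{uv}$ for a fractional matching $z$. Send each $u$ independently to $v$ with probability $z_{uv}/x_u$, or to any neighbor if $x_u=0$. At each $v$, run the single-item scheme of~\cite{livanos} with the values $z_{uv}$. Computing $z$ uses all of $x$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
If $\cC$ contains every graphic matroid, apply Theorem~\ref{thm:graphic}(b). Otherwise $\cC$ omits the graphic matroid of some complete graph. Geelen and Whittle~\cite{gw} proved that, for all $k$ and $n$, there is an integer $d$ such that every simple matroid with no $U_{2,k}$-minor and no $M(K_n)$-minor has at most $d$ times as many elements as its rank.

Given $\cM\in\cC$, choose one representative from each parallel class. Every set $S$ of representatives then satisfies $|S|\le d\cdot\rk(S)$. By Edmonds' covering theorem~\cite{edmonds}, this condition lets us partition the representatives into $d$ independent sets.

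Pick one of these sets uniformly at random. Keep each element whose representative lies in it independently with probability $1/2$, and let $\cF$ consist of the independent sets of kept elements. A kept element is selectable unless another element of its parallel class is kept and active. That has probability at most $1/2$, since the class has mass at most $1$. So the scheme is $\frac1{4d}$-selectable.
\end{proof}

\section{Hiding the Coins}\label{sec:hidden}

We finish with the proof of Theorem~\ref{thm:hidden}. The scheme uses the standard \emph{first-fit} procedure. It maintains independent sets $I_1,I_2,\dots$ and adds each arriving active element to the first set that does not span it. The scheme accepts the elements of one random set $I_j$. This extends the idea of Fu et al.~\cite{fu} of accepting either the first or the second active element.

Let $A_j=I_j\cup I_{j+1}\cup\cdots$ at the end of the procedure. Then $I_j$ is a basis of $A_j$. Set $t=\lceil\log_2r\rceil+1$.

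\begin{lemma}\label{lem:cover}
For every $x\in\cP$, with probability at least $1/2$ the set $R(x)$ is a union of $2t$ independent sets.
\end{lemma}

\begin{proof}
Run first-fit on $R(x/2)$ in a fixed order. An element $i$ enters $A_{j+1}$ only if $i\in R(x/2)$ and $i$ is spanned by the part of $I_j$ built before its turn. These two events are independent, and the second implies $i\in\spn(I_j)$. Hence
\[
\E|A_{j+1}|\le\tfrac12\,\E\bigl[x(\spn(I_j))\bigr]\le\tfrac12\,\E|I_j|\le\tfrac12\,\E|A_j| .
\]
Since $\E|A_1|\le r/2$, we get $\Pr[A_{t+1}\ne\emptyset]\le r\,2^{-t-1}\le1/4$. Now split $R(x)$ into two parts by independent fair coins. Each part is distributed as $R(x/2)$, and a union bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $\chi=2t+1$ and $T=\lceil\chi\ln(\chi r)\rceil$, so that $T=O(\log^2r)$. The scheme picks $j^*\in\{1,\dots,T\}$ uniformly at random, runs first-fit on the active elements, and accepts those placed in $I_{j^*}$. It never reads $x$.

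Condition on an element $i$ being active. Apply Lemma~\ref{lem:cover} with $x_i$ replaced by $0$. With probability at least $1/2$, the active set is then a union of $\chi$ independent sets. In that case $|A_1|\le\chi r$, and in every arrival order we have $|I_j|=\rk(A_j)\ge|A_j|/\chi$ for all $j$. Thus $|A_{T+1}|\le\chi r\,(1-1/\chi)^T<1$, and $i$ is placed in one of $I_1,\dots,I_T$. The index of that set is independent of $j^*$. So $i$ is accepted with probability at least $1/(2T)$.
\end{proof}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:bernoulli}}

Let $y=qt\le1/2$ and $a=-\ln(1-y)$. The logarithm of the left-hand side is $-qa/y+\ln(1+qe^a)$. The function $a\mapsto\ln(1+qe^a)$ is convex, so it is at least $\ln(1+q)+qa/(1+q)$. It therefore suffices to show that
\[
a\Bigl(1-\frac{y}{1+q}\Bigr)\le y .
\]
Since $q\le1/2$ and $y\le3/4$, we have $1-y/(1+q)\le1-2y/3\le\sqrt{1-y}$. We also have $a\le2\sinh(a/2)=y/\sqrt{1-y}$. Multiplying these two bounds gives the claim. \qed

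\subsection{Proof of Lemma~\ref{lem:calc}}

Let $F$ denote the left-hand side of the inequality, and let $\psi(t)=t\,\phi(t)^\alpha$. We must show that $F\le\psi(q)$. We have
\begin{equation}\label{eq:psi}
\psi'(t)=\phi(t)^\alpha\Bigl(1-\frac{\alpha t^2}{1+t}\Bigr),
\end{equation}
so $\psi$ attains its maximum over $[0,\infty)$ at $t=q$.

We first compare $F$ with $\psi(m)$. Note that $e^{-u}\le h\le1$, so $1+mh\ge(1+m)e^{-u}$. Also,
\[
1-h=\int_0^1(1-e^{-su})\,ds\ge\int_0^1su\,e^{-su}\,ds\ge\frac u2e^{-u}.
\]
By convexity of $t\mapsto t^\alpha$,
\[
(1+m)^\alpha-(1+mh)^\alpha\ge\alpha m(1-h)(1+mh)^{\alpha-1}\ge\frac{\alpha m}{2}(1+m)^{\alpha-1}\,ue^{-\alpha u}.
\]
Hence
\begin{equation}\label{eq:F}
F\le\psi(m)+ue^{-\alpha u}e^{-\alpha m}(1-D),
\qquad\text{where}\quad D=\frac{\alpha m^2}{2}(1+m)^{\alpha-1}.
\end{equation}
If $D\ge1$, then $F\le\psi(m)\le\psi(q)$. Assume from now on that $D<1$.

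Write $m=sq$. Since $\alpha\ge2$, Bernoulli's inequality shows that, for $s\le1$,
\[
D\ge\frac{s^2}{2}(1+q)\bigl(1+(\alpha-1)qs\bigr)\ge\frac{s^3}{2}(1+q)\bigl(1+(\alpha-1)q\bigr)=\frac{s^3}{2}\Bigl(3+\frac1q+q-q^2\Bigr)\ge2s^3 .
\]
As $D$ increases with $m$, the assumption $D<1$ forces $s<1$, and then $0<1-D\le1-2s^3$. We have $ue^{-\alpha u}\le1/(e\alpha)$. We also have $\alpha q=1+1/q\ge1+\sqrt2$, and $e(1+\sqrt2)>6$. So \eqref{eq:F} gives
\begin{equation}\label{eq:excess}
F-\psi(m)\le\frac q6\,e^{-2s}(1-2s^3).
\end{equation}

It remains to show that $\psi(q)-\psi(m)$ is at least this large. From $\ln(1+q)\ge2q/(2+q)$ we get
\[
\phi(q)^\alpha\ge\exp\Bigl(-\frac{1+q}{2+q}\Bigr)\ge e^{-2/3}>\frac12 .
\]
For $0\le t\le q$ we have $\phi(t)\ge\phi(q)$ and $\alpha t^2/(1+t)\le t/q$. Integrating \eqref{eq:psi} and using $e^s\ge1+s$, we obtain
\begin{equation}\label{eq:gap}
\psi(q)-\psi(m)\ge\frac12\int_m^q\Bigl(1-\frac tq\Bigr)dt=\frac q4(1-s)^2\ge\frac q4\,e^{-2s}(1-s^2)^2 .
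\end{equation}
Comparing \eqref{eq:excess} with \eqref{eq:gap}, it suffices to check that
\[
3(1-s^2)^2-2(1-2s^3)=3s^4+4s^3-6s^2+1\ge0\qquad\text{for }s\in[0,1].
\]
The derivative of this polynomial is $12s(s^2+s-1)$, so its minimum on $[0,1]$ is at $s_0=(\sqrt5-1)/2$. Using $s_0^2=1-s_0$, its value there is $5s_0-3>0$. \qed

\end{document}
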